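\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\mR{\mathbb{R}}
\def\bw{{\bf w}}\def\bx{{\bf x}}\def\ba{{\bf a}}\def\bz{{\bf z}}
\def\bh{{\bf h}}\def\bv{{\bf v}}\def\be{{\bf e}}
\def\bA{{\bf A}}\def\bB{{\bf B}}\def\bI{{\bf I}}\def\bQ{{\bf Q}}
\def\bmu{\boldsymbol{\mu}}\def\bSigma{\boldsymbol{\Sigma}}
\def\bGamma{\boldsymbol{\Gamma}}\def\bzeta{\boldsymbol{\zeta}}
\def\bgamma{\boldsymbol{\gamma}}\def\btheta{\boldsymbol{\theta}}
\def\bomega{\boldsymbol{\omega}}\def\bell{\boldsymbol{\ell}}
\def\cB{{\cal B}}\def\cE{{\cal E}}\def\cG{{\cal G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An elementary proof of the large dimensional limit of margin based classifiers}
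\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Yang used the replica method to predict the distribution and the precision of a ridge penalized margin classifier when the sample size and the dimension grow proportionally. We prove their formulas by exchanging the observations, one at a time, for Gaussian linear terms. Two choices of the strength of these terms give matching bounds on the training objective, and the bounds locate its minimizer. The argument needs no message passing, Gaussian comparison theorem, random matrix theory or separate universality step. It covers every convex margin loss, an unpenalized intercept, unequal class covariances, and non-Gaussian noise with three moments. Non-Gaussian data must satisfy a delocalization condition, without which the prediction can fail. We also determine when the limiting equations have a nondegenerate solution.
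\end{abstract}

\noindent{\it Keywords:} SVM, DWD, logistic regression, Lindeberg method, Moreau envelope

\section{Introduction}

Many linear classifiers are trained by minimizing a convex function of the margins plus a ridge penalty. The support vector machine (SVM), distance weighted discrimination (DWD), penalized logistic regression (PLR) and the large-margin unified machine (LUM) differ only in the loss. When the dimension $p$ is comparable to the sample size $n$, a comparison of these methods requires an exact description of the fitted coefficients.

\citet{HY} proposed such a description for mixtures of two components. Their main result, Claim~1, says that the coefficient vector behaves like an explicit Gaussian vector whose parameters solve six nonlinear equations. Their Claim~2 deduces the classification precision. They used the replica method and left a rigorous proof open.

Our aim is a short proof of both claims. It rests on one observation. Adding a data point to a strongly convex problem raises the minimum by a Moreau envelope of the loss, with some parameter $\chi$. Adding a Gaussian linear term of strength $t$ lowers the minimum by $\chi t^2/2$, with the same $\chi$. A data point can therefore be exchanged for a linear term. Making $n$ exchanges with a fixed strength for each class gives a lower bound on the training objective. Adapting the strength to $\chi$ gives an upper bound, and the two bounds meet. We never compute $\chi$, and all we need to know about the intermediate minimizers is that they lie in a ball.

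The claims need some care in their formulation. We correct two misprints in the equations. We also make explicit the normal approximation used in the replica calculation, since it fails for some spiked models. Finally, the equations can degenerate, and we show that this happens exactly when the classifier collapses to zero.

{\bf Related work}. For Gaussian mixtures, \citet{Loureiro} proved formulas of this kind by matrix valued approximate message passing, assuming that the equations have a unique solution. \citet{Akhtiamov} treated unequal covariances by extending the convex Gaussian min-max theorem, which is based on the inequality of \citet{Gordon}. \citet{Bosch} compares Gaussian problems by interpolation and a Gr\"onwall argument. To reach non-Gaussian data, these approaches must be combined with a universality theorem, such as those of \citet{MS}, \citet{Dandi} or \citet{HS}. The leave-one-out method \citep{ElKaroui} handles non-Gaussian data directly but differentiates the loss. \citet{ML} applied it to factor mixtures with a common covariance, and showed that non-Gaussian informative factors change the limit. \citet{Yaakoubi} reach related formulas by a heuristic extension of the min-max theorem.

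The closest work is that of \citet{Zhang}. They also interpolate between the data and a Gaussian linear term, and they identify the effect of one observation as a Moreau envelope. They then derive a Hamilton--Jacobi equation and transport moments along its characteristics. Their penalties and dependence structures are more general than ours, but they require a $C^4$ loss with bounded derivatives and a Poincar\'e inequality for the data. Our two one-sided bounds remove the differential equation, the transport argument, and the need for a normal approximation along the path.

Several of our devices are borrowed. Replacing terms one at a time is Lindeberg's method \citep{Chatterjee}. Regularizing by a small random field is customary in spin glass theory, and \citet{Zhang} also use such a field. Locating a minimizer by perturbing the optimal value follows \citet{TAH} and \citet{MM}. Lemma~\ref{dual}, needed only for losses of unbounded slope, is a small-ball argument in the manner of \citet{LM}.

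Section~\ref{method} defines the classifier and Section~\ref{perf} states the results. Section~\ref{hyp} examines the hypotheses, and Section~\ref{concl} concludes. The proofs are in the Appendix.

\section{The Margin-Based Classifier}\label{method}

The training set consists of independent observations $(\bx_i,y_i)\in\mR^p\times\{\pm1\}$, of which $n_\pm$ belong to Class $\pm1$. As $p\to\infty$, the ratios $\alpha_\pm=n_\pm/p$ stay bounded away from $0$ and $\infty$. The loss $V:\mR\to[0,\infty)$ is convex and nonincreasing, with $V(+\infty)=0$ and $V(-\infty)=\infty$. This includes the four methods above and the exponential loss.

Fix $\lambda>0$ and put $\ba_i=y_i\bx_i/\sqrt p$, which is the scaling used in the calculation of \citet{HY}. Let $(\hat\bw,\hat w_0)$ be any minimizer of
\begin{equation}\label{obj}
L(\bw,b)=\sum_{i=1}^nV(\ba_i^T\bw+y_ib)+\frac\lambda2\|\bw\|^2 .
\end{equation}
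For $s>0$, the Moreau envelope of the loss is
\[
V_s(r)=\min_u\Big\{V(u)+\frac{(u-r)^2}{2s}\Big\},
\]
and $\psi(r,s)$ denotes the minimizing $u$.

\section{Asymptotic Performance}\label{perf}

Throughout, $c$ and $C$ denote positive constants that do not depend on $p$.

\begin{assump}\label{a1}
An observation from Class $\pm1$ has the form
\[
\bx_\pm=\pm\bmu+\bB_\pm\bzeta_\pm,\qquad \bB_\pm=[\,\bGamma_\pm,\ \sigma_\pm\bI_p\,],
\]
where $\bGamma_\pm$ is $p\times K$ with $K\le p$. The entries of $\bzeta_\pm$ are independent, with mean $0$, variance $1$ and third absolute moment at most $C$. Moreover $\|\bGamma_\pm\|\le C$, $c\le\sigma_\pm\le C$ and $0<\|\bmu\|\le C$.
\end{assump}

We call the first $K$ entries of $\bzeta_\pm$ the factors and the others the noise. Write $\bSigma_\pm=\bB_\pm\bB_\pm^T$, $\mu=\|\bmu\|$ and $\bar\bmu=\bmu/\mu$. The spiked model of \citet{HY} has fixed $K$, and $\bGamma_\pm$ has columns $\sigma_\pm(\lambda_k^\pm)^{1/2}\bv_k$ with orthonormal $\bv_k$. Taking $K=p$ covers all Gaussian mixtures whose covariances have spectra in $[c,C]$, whether or not they commute.

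\begin{assump}\label{a2}
For all bounded sequences $\xi^\pm\ge0$, put $\bQ=(\xi^+\bSigma_++\xi^-\bSigma_-+\lambda\bI_p)^{-1}$. The entries of $\bB_\pm^T\bQ\bmu$ that correspond to non-Gaussian entries of $\bzeta_\pm$ tend to zero uniformly.
\end{assump}

This is vacuous for Gaussian data. In the spiked model, $\bQ\bmu$ is a bounded combination of $\bmu$ and the $\bv_k$, and $\bv_k^T\bQ\bmu$ is proportional to $\bv_k^T\bmu$. So the assumption holds, for any noise distribution, if the largest entries of $\bmu$ and the $\bv_k$ tend to zero and the factors with $\bv_k^T\bmu\ne0$ are Gaussian.

Given six numbers $q_0^\pm>0$, $q^\pm>0$, $R$ and $w_0$, let $z\sim N(0,1)$ and set
\begin{gather*}
r_\pm=R\mu\pm w_0+\sqrt{q_0^\pm}\,z,\qquad \hat u_\pm=\psi(r_\pm,q^\pm),\\
F_\pm=E(\hat u_\pm-r_\pm),\qquad G_\pm=E\{(\hat u_\pm-r_\pm)z\},\qquad H_\pm=E(\hat u_\pm-r_\pm)^2,\\
\xi^\pm=-\frac{\alpha_\pm G_\pm}{\sqrt{q_0^\pm}\,q^\pm},\qquad
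\xi_0^\pm=\frac{\alpha_\pm H_\pm}{(q^\pm)^2},\qquad
\tilde R=\mu\sum_\pm\frac{\alpha_\pm F_\pm}{q^\pm}.
\end{gather*}
Here $\xi^\pm\ge0$, because $\psi(r,s)-r$ is nonincreasing in $r$. With $\bQ$ as above and independent $\bz_\pm\sim N(0,\bI_p)$, define
\begin{equation}\label{muhat}
\hat\bmu=\bQ\Big(\sqrt{\xi_0^+}\,\bSigma_+^{1/2}\bz_++\sqrt{\xi_0^-}\,\bSigma_-^{1/2}\bz_-+\sqrt p\,\tilde R\,\bar\bmu\Big).
\end{equation}
The six equations are
\begin{equation}\label{eqs}
q_0^\pm=\frac{E\,\hat\bmu^T\bSigma_\pm\hat\bmu}{p},\qquad
R=\frac{E\,\hat\bmu^T\bar\bmu}{\sqrt p},\qquad
\frac{\alpha_+F_+}{q^+}=\frac{\alpha_-F_-}{q^-},\qquad
q^\pm=\frac{\tr(\bSigma_\pm\bQ)}p .
\end{equation}
A {\it regular solution} is a sequence $(q_0^\pm,q^\pm,R,w_0)$, indexed by $p$, that stays in a compact subset of $(0,\infty)^4\times\mR^2$ and satisfies (\ref{eqs}) up to $o(1)$.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1} and~\ref{a2}, take any regular solution. Then $\hat w_0-w_0\to0$ in probability, and $\hat\bw$ and $\hat\bmu$ can be coupled so that
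\[
E\|\hat\bw-\hat\bmu\|/\sqrt p\to0 .
\]
\end{theorem}

Thus $\hat\bw/\sqrt p$ and $\hat\bmu/\sqrt p$ have the same limiting distribution in Wasserstein distance. In particular, all their Lipschitz statistics agree in the limit, as do the empirical distributions of the coordinates of $\hat\bw$ and $\hat\bmu$. Uniqueness of the solution is not assumed: the theorem shows that all regular solutions give the same $q_0^\pm$, $R$ and $w_0$ up to $o(1)$.

\begin{theorem}\label{t2}
Under the same conditions, for a new observation $\bx_\pm$ from Class $\pm1$,
\[
P\big\{\pm(\bx_\pm^T\hat\bw/\sqrt p+\hat w_0)\ge0\ \big|\ \text{training data}\big\}
-\Phi\bigg(\frac{R\mu\pm w_0}{\sqrt{q_0^\pm}}\bigg)\to0
\]
in probability, where $\Phi$ is the standard normal distribution function.
\end{theorem}

In the spiked model, $\tr(\bSigma_\pm\bQ)/p=\sigma_\pm^2/(\lambda+\xi^+\sigma_+^2+\xi^-\sigma_-^2)+O(1/p)$. The last pair of equations in (\ref{eqs}) then becomes
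\[
\frac{q^+}{\sigma_+^2}=\frac{q^-}{\sigma_-^2},\qquad
\frac{\lambda q^+}{\sigma_+^2}=1+\frac{\alpha_+G_+}{\sqrt{q_0^+}}+\frac{\alpha_-G_-}{\sqrt{q_0^-}} .
\]
When the model parameters converge, every solution of the limiting system with $q_0^\pm,q^\pm>0$ is regular. Theorems~\ref{t1} and~\ref{t2} are therefore Claims~1 and~2 of \citet{HY}. Their Claim~1 omits the minus sign in $\xi^\pm$ and the denominators $\sqrt{q_0^\pm}$ in the last display. Both appear in their Claim~3, which concerns the balanced case.

\section{Role of the Hypotheses}\label{hyp}

Assumption~\ref{a2} cannot be dropped, as the findings of \citet{ML} suggest. Take the hinge loss, $\alpha_\pm=\lambda=\mu=1$, Gaussian noise of level $\sigma$, and one factor $\varepsilon$ with $\bGamma_\pm=\bar\bmu$. On bounded sets of $\bw/\sqrt p$, the noise changes $L/p$ by $O_P(\sigma)$. As $p\to\infty$ and then $\sigma\to0$, strong convexity shows that $\bar\bmu^T\hat\bw/\sqrt p$ tends to the minimizer of
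\[
2E\{1-R(1+\varepsilon)\}_++R^2/2 .
\]
Here $\varepsilon$ is symmetric, so the intercept can be set to zero. If $\varepsilon$ is a random sign, the minimizer is $R=1/2$. If $\varepsilon$ is Gaussian, the derivative at $1/2$ is $1/2-2\{\Phi(1)-\Phi'(1)\}<0$, so the minimizer is larger. The two models have the same means and covariances. Hence no formula based only on these can hold for every spiked model.

The existence of a solution, which \citet{HY} take for granted, can also fail. The loss $V(u)=(-u)_+$ gives $\hat\bw=0$, and the SVM can collapse in the same way \citep{Rifkin}. Collapse is the only obstruction.

\begin{prop}\label{exist}
Under Assumptions~\ref{a1} and~\ref{a2}, a regular solution exists if and only if $\liminf E\|\hat\bw\|/\sqrt p>0$. One always exists when $V(0)>0$ and $V'$ is Lipschitz, and so for PLR, DWD and LUM.
\end{prop}

\section{Conclusion}\label{concl}

The replica formulas for margin based classifiers follow from a comparison between one observation and one Gaussian linear term. Convexity gives this comparison a sign in each direction, so nothing has to be tracked between the original problem and the limiting one. The central limit theorem enters only at the end, for the explicit vector $\hat\bmu$. The argument uses $\lambda>0$ throughout, and it does not address the separability threshold in Claim~4 of \citet{HY}.

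\appendix
\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A\arabic{equation}}

We prove Theorems~\ref{t1} and~\ref{t2} in five steps. We use the Lindeberg--Feller theorem, Fenchel and Kantorovich--Rubinstein duality, and the following classical inequalities \citep{BLM,BE}.
\begin{itemize}
\item Efron--Stein: $\Var D\le\sum_jE(D-D^{(j)})_+^2$ for a function $D$ of independent variables, where $D^{(j)}$ has the $j$th variable resampled.
\item Gaussian Poincar\'e: $\Var\phi(\bz)\le1$ for $\bz\sim N(0,\bI)$ and $1$-Lipschitz $\phi$.
\item von Bahr--Esseen: $E|\sum_kd_k|^{3/2}\le2\sum_kE|d_k|^{3/2}$ for martingale differences $d_k$.
\item Rosenthal: $E|\bv^T\bzeta|^3\le C\|\bv\|^3$ for $\bzeta$ as in Assumption~\ref{a1}.
\item Symmetrization and contraction: for independent random vectors $\bA_j$, independent random signs $\omega_j$ and any bounded index set of vectors $\be$,
\[
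E\sup_{\be}\sum_j\big(E|\bA_j^T\be|-|\bA_j^T\be|\big)\le2E\sup_{\be}\sum_j\omega_j\bA_j^T\be .
\]
\end{itemize}

The envelope $V_s(r)$ is jointly convex in $(r,s)$, and $0\le V_s(r)\le\min\{V(r),V(0)+r^2/(2s)\}$. The function $\eta_s(r)=\{\psi(r,s)-r\}/s=-V_s'(r)$ is nonnegative, nonincreasing, nonconstant and $1/s$-Lipschitz. Also $-\eta_s(r)\in\partial V(\psi(r,s))$. Taking the envelope of a tangent line of $V$ gives
\begin{equation}\label{tangent}
V_s(r)\ge V(u)+\theta(u-r)-s\theta^2/2\qquad\text{whenever }-\theta\in\partial V(u).
\end{equation}

Fix $\kappa\in(0,1]$, and let $L_\kappa$ be (\ref{obj}) with $V_\kappa$ in place of $V$. All $o(\cdot)$ terms refer to $p\to\infty$ with $\kappa$ fixed. Constants may depend on $\kappa$ in Step~1; elsewhere such dependence is shown by a subscript.

Let $\cB=\{\bw:\|\bw\|\le C_0\sqrt p\}$. For large $C_0$, this ball contains $\hat\bmu$ with probability tending to one. It always contains $\hat\bw$, since $\lambda\|\hat\bw\|^2/2\le L(0,0)=nV(0)$.

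We write $\ba=\ba_\pm$ for a new copy of $\pm\bx_\pm/\sqrt p$, and $E_\ba$ for expectation over it alone. When one class is under discussion, we drop the index $\pm$. Absorbing the sign into $\bzeta$, we have $\ba=(\bmu+\bB\bzeta)/\sqrt p$. Note that $E|\ba^T\bw|^3\le C$ for $\bw\in2\cB$, and $E\|\ba\|^3\le C$.

\subsection*{Step 1. Adding one term}

Let $\epsilon=p^{-1/8}$, and let $\bh\sim N(0,\epsilon^2\bI_p)$ be independent of everything else. The first lemma says that, at the random point $\bh$, a convex function is nearly quadratic in the direction $\ba$.

\begin{lemma}\label{quad}
Let $f:\mR^p\to\mR$ be convex with $(2/\lambda)$-Lipschitz gradient. Put
\[
D(t)=f(\bh+t\ba)-f(\bh)-t\ba^T\nabla f(\bh),\qquad
\chi(f)=\frac{E\,\bh^T\bSigma\nabla f(\bh)}{p\epsilon^2}.
\]
Then $0\le\chi(f)\le2\|\bSigma\|/\lambda$, and $E|D(t)-\chi(f)t^2/2|\to0$ uniformly in $f$ and in bounded $t$. The same holds with $\ba$ replaced by $\bgamma\sim N(0,\bSigma/p)$.
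\end{lemma}

\begin{proof}
We have $0\le D\le C\|\ba\|^2$ and $\|\nabla_\ba D\|\le C\|\ba\|$. Removing $\bmu/\sqrt p$ from $\ba$ therefore changes $D$ by $o(1)$ in $L^1$. So we may take $\ba=\bB\bzeta/\sqrt p$, which includes the case of $\bgamma$.

{\it Fluctuations.} The event $\max_j|\zeta_j|\le p^{2/5}$ has probability $1-O(p^{-1/5})$. Condition on it and on $\bh$. The $\zeta_j$ remain independent and $D$ is convex in $\bzeta$, so $(D-D^{(j)})_+\le2p^{2/5}|\partial_{\zeta_j}D|$. Since $\|\nabla_{\bzeta}D\|^2\le C\|\ba\|^2/p$, the Efron--Stein inequality bounds the conditional variance by $Cp^{-1/5}$. As $\|\ba\|^2$ is bounded in $L^{3/2}$, the discarded event is negligible, and $E|D-E_\ba D|\to0$. Next, $E_\ba D=E_\ba f(\bh+t\ba)-f(\bh)$ is $C$-Lipschitz in $\bh$, so its variance is at most $C\epsilon^2$.

{\it Mean.} Let $\bar f(\bx)=Ef(\bx+\bh)$, so that $ED(t)=E\bar f(t\ba)-\bar f(0)$. Gaussian integration by parts shows that the third derivatives of $\bar f$ along unit vectors are at most $C/\epsilon$, and that
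\[
k(\bx):=\frac1p\tr\{\bSigma\nabla^2\bar f(\bx)\}=\frac{E\,\bh^T\bSigma\nabla f(\bx+\bh)}{p\epsilon^2}.
\]
Thus $\chi(f)=k(0)$ lies in the stated range, and $k$ is $C/(\epsilon\sqrt p)$-Lipschitz. Taylor's formula gives $|E\zeta_jg(\zeta_j)-Eg'(\zeta_j)|\le C\|g''\|_\infty$ for smooth $g$. Applying this to each of the at most $2p$ entries of $\bzeta$, we get
\[
\frac d{dt}E\bar f(t\ba)=E\,\ba^T\nabla\bar f(t\ba)
=t\,Ek(t\ba)+O\Big(\frac1{\epsilon\sqrt p}\Big)=t\chi(f)+o(1).
\]
Integrating in $t$ completes the proof.
\end{proof}

Call a random function $U$ {\it admissible} if it is the sum of a deterministic function and at most $n$ independent random terms, as follows. The deterministic function is closed and $(\lambda/2)$-strongly convex, with nonempty domain inside $\cB$. Each random term is an {\it observation} $V_\kappa(\ba_\pm^T\bw+b)$ or a {\it field} $-t\bgamma_\pm^T\bw$, where $\bgamma_\pm\sim N(0,\bSigma_\pm/p)$ and $b,t$ are deterministic and bounded. Define
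\[
\cE(U)=E\min_\bw\{U(\bw)-\bh^T\bw\},
\]
and let $\bw_U$ be the minimizer in this expression.

\begin{lemma}\label{add}
Uniformly over admissible $U$, we have $E|\min U-\cE(U)|=o(p)$. Moreover, for each class there is a deterministic $\chi\in[0,2\|\bSigma\|/\lambda]$ such that, for a new independent term,
\begin{align}
\cE\big(U-t\bgamma^T\bw\big)&=\cE(U)-\chi t^2/2+o(1),\label{field}\\
\cE\big(U+V_\kappa(\ba^T\bw+b)\big)&=\cE(U)+EV_{\kappa+\chi}(\ba^T\bw_U+b)+o(1).\label{obs}
\end{align}
\end{lemma}

\begin{proof}
The conjugate $f(\bx)=\max_\bw\{\bx^T\bw-U(\bw)\}$ has a $(2/\lambda)$-Lipschitz gradient, and $\nabla f(\bh)=\bw_U$.

Fix $\bx$, delete one random term, and let $\bw'\in\cB$ be the resulting maximizer. Restoring the term changes $f(\bx)$ by at most $V_\kappa(\ba^T\bw'+b)$ or $|t\bgamma^T\bw'|+C\|\bgamma\|^2$. Both are bounded in $L^{3/2}$, because $\bw'$ is independent of the deleted term. The Doob martingale differences of $f(\bx)$ are therefore bounded in $L^{3/2}$, and the von Bahr--Esseen inequality gives
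\begin{equation}\label{conc}
E|f(\bx)-Ef(\bx)|\le Cp^{2/3}.
\end{equation}
Since $|f(\bh)-f(0)|\le C\sqrt p\,\|\bh\|$, the first assertion follows.

For $s>0$, the Lipschitz bound on $\nabla f$ gives
\[
\chi(f)=\frac{E_\bh\{f(\bh+s\bSigma\bh)-f(\bh)\}}{sp\epsilon^2}+O(s).
\]
Put $\chi=E\chi(f)$. Taking $s=p^{-1/24}$ and using (\ref{conc}), we get $E|\chi(f)-\chi|\to0$. By Lemma~\ref{quad}, applied given $U$, it follows that $E|D(t)-\chi t^2/2|\to0$. For $\bgamma$, this is (\ref{field}).

For (\ref{obs}), let $V^\circ(t)=\inf_u\{V(u)+tu\}$, so that $V_s(r)=\max_{t\ge0}\{V^\circ(t)-tr-st^2/2\}$. Put $r=\ba^T\bw_U+b$. By Fenchel duality, the new observation raises the minimum of $U-\bh^T\bw$ by
\[
\Delta=\max_{t\ge0}\{V^\circ(t)-tr-\kappa t^2/2-D(t)\}.
\]
Replacing $D(t)$ by $\chi t^2/2$ turns this into $V_{\kappa+\chi}(r)$. Since $V^\circ(0)=0$ and $V^\circ\le V(0)$, both maxima are attained at some $t\le C(1+|r|)$. Since $D$ is nondecreasing on $[0,\infty)$, the convergence $D(t)-\chi t^2/2\to0$ in probability is uniform on bounded intervals. Hence $\Delta-V_{\kappa+\chi}(r)\to0$ in probability. Both terms lie in $[0,V_\kappa(r)]$, and $V_\kappa(r)$ is bounded in $L^{3/2}$. So the convergence also holds in $L^1$.
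\end{proof}

\subsection*{Step 2. The Gaussian vector $\hat\bmu$}

Fix a regular solution, and put $\theta_\pm=\eta_{q^\pm}(r_\pm)=(\hat u_\pm-r_\pm)/q^\pm$. The candidate value of $\min L/p$ is
\[
v=\frac\lambda{2p}E\|\hat\bmu\|^2+\sum_\pm\alpha_\pm EV(\hat u_\pm).
\]
The vector $\hat\bmu$ is an affine function of $(\bz_+,\bz_-)$ whose linear part has bounded norm. By Chebyshev's inequality and (\ref{eqs}), there is an event $\cG$ of probability tending to one on which $\hat\bmu\in\cB$, $\|\bz_\pm\|\le2\sqrt p$, and
\begin{equation}\label{good}
\begin{aligned}
\|\hat\bmu\|^2&=E\|\hat\bmu\|^2+o(p),&\qquad \hat\bmu^T\bmu&=\sqrt p\,R\mu+o(\sqrt p),\\
\hat\bmu^T\bSigma_\pm\hat\bmu&=pq_0^\pm+o(p),&\qquad \hat\bmu^T\bSigma_\pm^{1/2}\bz_\pm&=p\sqrt{\alpha_\pm H_\pm}+o(p).
\end{aligned}
\end{equation}
By Assumption~\ref{a2} and a Gaussian union bound, we may also require on $\cG$ that the entries of $\be=\bB^T\hat\bmu/\sqrt p$ at non-Gaussian coordinates are at most some $\nu=\nu_p\to0$ in absolute value.

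\begin{lemma}\label{clt}
Let $\rho_\pm=\ba_\pm^T\hat\bmu\pm w_0$. On $\cG$, the conditional law of $\rho_\pm$ given $\hat\bmu$ is within $o(1)$ of the law of $r_\pm$ in quadratic Wasserstein distance, and
\begin{equation}\label{balance}
\Big\|\sum_\pm\Big[n_\pm E_\ba\{\eta_{q^\pm}(\rho_\pm)\ba_\pm\}+\sqrt{\xi_0^\pm}\,\bSigma_\pm^{1/2}\bz_\pm\Big]-\lambda\hat\bmu\Big\|=o(\sqrt p).
\end{equation}
\end{lemma}

\begin{proof}
We have $\rho=R\mu\pm w_0+\be^T\bzeta+o(1)$ and $\|\be\|^2=q_0+o(1)$. The first assertion follows from the Lindeberg--Feller theorem and the bound on third moments.

We claim that, uniformly over unit vectors $\bv$,
\[
E_\ba\{\eta_q(\rho)\bv^T\bzeta\}=\bv^T\be\,E(\theta z)/\sqrt{q_0}+o(1).
\]
Let $I$ be the set of non-Gaussian coordinates with $|v_j|>\sqrt\nu$. Then $|I|\le1/\nu$, so $\sum_{j\in I}e_j^2\le\nu$. Setting these $e_j$ to zero changes both sides by $o(1)$. After that, the coordinates in $I$ contribute to neither side, by independence. The remaining parts of $\be^T\bzeta$ and $\bv^T\bzeta$ are asymptotically jointly normal, with bounded third moments. For a normal pair, the claim follows by regressing the second variable on the first.

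The claim gives $n_\pm E_\ba\{\eta_{q^\pm}(\rho_\pm)\ba_\pm\}=\sqrt p\,\alpha_\pm(E\theta_\pm)\bmu-\xi^\pm\bSigma_\pm\hat\bmu$, up to a vector of norm $o(\sqrt p)$. By (\ref{muhat}), the sum in (\ref{balance}) is then $\bQ^{-1}\hat\bmu-\sum_\pm\xi^\pm\bSigma_\pm\hat\bmu=\lambda\hat\bmu$, up to the same error.
\end{proof}

\subsection*{Step 3. The upper bound}

We show that
\begin{equation}\label{upper}
\min_{\bw\in\cB}L_\kappa(\bw,w_0)\le p(v+C\kappa)+o_P(p).
\end{equation}
Let $S$ be the set of $\bw\in\cB$ such that, for both classes and all $s\ge\kappa$,
\[
E_\ba V_s(\ba_\pm^T\bw\pm w_0)\le EV(\hat u_\pm)+\frac{H_\pm}{2s}+\kappa .
\]
This set is closed and convex. On $\cG$ it contains $\hat\bmu$ for large $p$. Indeed, we can couple $\rho$ with $r$ by Lemma~\ref{clt} and use $V_s(\rho)\le V(\hat u)+(\hat u-\rho)^2/(2s)$.

Restrict $L_\kappa(\cdot,w_0)$ to $S$, and replace its observations by fields one at a time. At step $i$, let $U$ be the current objective without observation $i$. Take $\chi$ from Lemma~\ref{add} for the class of that observation, and choose
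\[
s=\kappa+\chi,\qquad t_i=\sqrt H/s .
\]
This strength is deterministic and at most $C_\kappa$. Since $\bw_U\in S$, equations (\ref{field}) and (\ref{obs}) show that $\cE$ falls by at most
\[
EV(\hat u)+\frac H{2s}+\kappa+\frac{\chi t_i^2}2+o(1)\le EV(\hat u)+t_i\sqrt H+\kappa+o(1).
\]

After $n$ steps, the objective has the same law as
\[
\frac\lambda2\|\bw\|^2-\sum_\pm\Big(\frac1p\sum_{y_i=\pm1}t_i^2\Big)^{1/2}\bw^T\bSigma_\pm^{1/2}\bz_\pm,\qquad\bw\in S.
\]
Evaluate it at $\hat\bmu$ on $\cG$, and at any point of $S$ off $\cG$, which contributes $o(p)$ to the expectation. By (\ref{good}) and the Cauchy--Schwarz inequality, the term subtracted for Class $\pm1$ is
\[
\Big(n_\pm H_\pm\sum_{y_i=\pm1}t_i^2\Big)^{1/2}+o(p)\ge\sqrt{H_\pm}\sum_{y_i=\pm1}t_i+o(p).
\]
This cancels the terms $t_i\sqrt H$ accumulated above. The original $\cE$ is thus at most $pv+n\kappa+o(p)$, and the first assertion of Lemma~\ref{add} gives (\ref{upper}).

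\subsection*{Step 4. The lower bound}

Let $T=T_p\subset\mR^p$ be deterministic Borel sets with $P(\hat\bmu\in T)\to1$, and let $d(\bw,T)$ be the distance to $T$. We show that, for fixed $|\beta|\le1$,
\begin{equation}\label{lower}
\min_{\bw\in\cB}\Big\{L_\kappa(\bw,w_0+\beta)-\frac\lambda4d(\bw,T)^2\Big\}\ge p(v+c\beta^2-C\kappa)-o_P(p).
\end{equation}
The penalty $J(\bw)=\frac\lambda2\|\bw\|^2-\frac\lambda4d(\bw,T)^2$ is $(\lambda/2)$-strongly convex, because $\|\bw\|^2-d(\bw,T)^2$ is a supremum of affine functions. So Lemma~\ref{add} applies.

{\it The exchange.} Fix $|\delta|\le1$, to be chosen below, and put $b=w_0+\beta$. With $s_1=1+2\max_\pm\|\bSigma_\pm\|/\lambda$, define
\[
t_\pm^2=E\,\eta_{q^\pm}(r_\pm\pm\delta)^2,\qquad
\Lambda_\pm(\bw)=\min_{\kappa\le s\le s_1}\Big\{E_\ba V_s(\ba_\pm^T\bw\pm b)+\frac{st_\pm^2}2\Big\}.
\]
The function $\Lambda_\pm$ is convex, by joint convexity of the envelope. It lies between $0$ and $C_\kappa$ on $2\cB$, so it is $C_\kappa/\sqrt p$-Lipschitz on $\cB$.

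We replace each observation by $\Lambda(\bw)-t\bgamma^T\bw$, which preserves admissibility. Adding the field to $U$ moves the minimizer by at most $C\|\bgamma\|$, and so changes $\Lambda$ there by $o(1)$ in mean. Test at the moved point, use (\ref{field}), take $s=\kappa+\chi$ in $\Lambda$, and then use (\ref{obs}). This gives
\begin{align*}
\cE(U+\Lambda-t\bgamma^T\bw)&\le\cE(U)-\chi t^2/2+E\Lambda(\bw_U)+o(1)\\
&\le\cE\big(U+V_\kappa(\ba^T\bw\pm b)\big)+\kappa t^2/2+o(1).
\end{align*}
After $n$ exchanges, the expectation of the left side of (\ref{lower}) is at least $E\min_\cB W-C\kappa p-o(p)$, where
\[
W(\bw)=J(\bw)+\sum_\pm\big\{n_\pm\Lambda_\pm(\bw)-\sqrt{\alpha_\pm}\,t_\pm\,\bw^T\bSigma_\pm^{1/2}\bz_\pm\big\}.
\]

{\it A tangent at $\hat\bmu$.} Work on $\cG\cap\{\hat\bmu\in T\}$. The complement contributes $o(p)$, since $W\ge-Cp-C\sqrt p\sum_\pm\|\bz_\pm\|$ on $\cB$. For each class, let $u=\psi(\rho\pm\delta,q)$ and $\vartheta=\eta_q(\rho\pm\delta)$, so that $u-\rho=q\vartheta\pm\delta$. From $V_q(\rho)\le V(u)+(u-\rho)^2/(2q)$ we get
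\[
V(u)+\vartheta(u-\rho)\ge V_q(\rho)+\frac{q\vartheta^2}2-\frac{\delta^2}{2q}.
\]
Apply (\ref{tangent}) with this $u$ and $\vartheta$ at the point $\ba^T\bw\pm b=\rho\pm\beta+\ba^T(\bw-\hat\bmu)$, and take $E_\ba$. Lemma~\ref{clt} gives $E_\ba\vartheta^2=t^2+o(1)$, so the terms containing $s$ cancel. It also gives $E_\ba V_q(\rho)=EV(\hat u)+H/(2q)+o(1)$. Hence
\[
\Lambda(\bw)\ge EV(\hat u)+\frac H{2q}+\frac{qt^2}2-C\delta^2\mp\beta E\eta_q(r\pm\delta)-E_\ba(\vartheta\ba)^T(\bw-\hat\bmu)-o(1).
\]
By (\ref{good}), the field of Class $\pm1$ at $\hat\bmu$ equals $-n_\pm t\sqrt H+o(p)$. It is absorbed by the inequality $H/(2q)+qt^2/2\ge t\sqrt H$. Since $\hat\bmu\in T$, we also have
\[
J(\bw)\ge\frac\lambda2\|\hat\bmu\|^2+\lambda\hat\bmu^T(\bw-\hat\bmu)+\frac\lambda4\|\bw-\hat\bmu\|^2 .
\]
Adding these bounds, we obtain
\[
W(\bw)\ge p\{v+\beta g(\delta)-C\delta^2\}+(\lambda\hat\bmu-\bell)^T(\bw-\hat\bmu)+\frac\lambda4\|\bw-\hat\bmu\|^2-o(p),
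\]
where
\begin{align*}
g(\delta)&=\alpha_-E\eta_{q^-}(r_--\delta)-\alpha_+E\eta_{q^+}(r_++\delta),\\
\bell&=\sum_\pm\big\{n_\pm E_\ba(\vartheta_\pm\ba_\pm)+\sqrt{\alpha_\pm}\,t_\pm\bSigma_\pm^{1/2}\bz_\pm\big\}.
\end{align*}

At $\delta=0$, the vector $\bell$ is the sum in (\ref{balance}). Both $\vartheta$ and $t$ are $C$-Lipschitz in $\delta$, and $\|E_\ba(Y\ba)\|^2\le CE_\ba Y^2/p$ for any $Y$. So $\|\bell-\lambda\hat\bmu\|\le C|\delta|\sqrt p+o(\sqrt p)$. Completing the square gives
\[
\min_\cB W\ge p\{v+\beta g(\delta)-C\delta^2\}-o(p).
\]
By (\ref{eqs}), $g(0)=o(1)$. Also $g'\ge c$ on $[-1,1]$, because $E|\eta_q'(m+\sqrt{q_0}z)|$ is positive and continuous in $(m,q_0,q)$. Take $\delta$ to be a small fixed multiple of $\beta$. Then $\beta g(\delta)-C\delta^2\ge c\beta^2-o(1)$, and the first assertion of Lemma~\ref{add} gives (\ref{lower}).

\subsection*{Step 5. Locating the minimizer}

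Let $u_i=\ba_i^T\hat\bw+y_i\hat w_0$. The optimality conditions for (\ref{obj}) provide $\hat\theta_i\ge0$ with $-\hat\theta_i\in\partial V(u_i)$, $\lambda\hat\bw=\sum_i\hat\theta_i\ba_i$ and $\sum_iy_i\hat\theta_i=0$. Summing (\ref{tangent}) over the observations gives, for all $(\bw,b)$,
\begin{equation}\label{unsmooth}
L_\kappa(\bw,b)\ge\min L+\frac\lambda2\|\bw-\hat\bw\|^2-\frac\kappa2\|\hat\btheta\|^2 .
\end{equation}

\begin{lemma}\label{dual}
$\|\hat\btheta\|^2=O_P(p)$.
\end{lemma}

\begin{proof}
This is immediate if $V$ is Lipschitz, as it is for SVM, DWD, PLR and LUM, since the $\hat\theta_i$ are then bounded. In general, summing $V(-1)\ge\hat\theta_i(u_i+1)$ gives $\|\hat\btheta\|_1+\lambda\|\hat\bw\|^2\le nV(-1)$.

Let $\bA$ have rows $\ba_i^T$ and columns $\bA_j$. For $\be\in\mR^n$, put $N(\be)=p^{-1/2}\sum_j|\bA_j^T\be|$, which is at most $\|\bA^T\be\|$. If $\|\hat\btheta\|\ge M\sqrt n$, then $\be=\hat\btheta/\|\hat\btheta\|$ satisfies $N(\be)\le C/M$ and lies in
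\[
{\cal K}=\{\be:\|\be\|=1,\ \|\be\|_1\le C\sqrt n/M\}.
\]

Let $E'$ denote expectation given the factors, conditionally on which the columns are independent. For a fixed unit vector $\be$, the variable $Y=\sqrt p\,\bA_j^T\be$ has conditional variance at least $c$ and third absolute central moment at most $C$. By H\"older's inequality, $E'|Y|\ge\frac12E'|Y-E'Y|\ge c$. So $E'N(\be)\ge c$.

On ${\cal K}$ we have $\|\be\|_{3/2}\le\|\be\|_1^{1/3}\le Cn^{1/6}M^{-1/3}$. For a vector $\bomega$ of $p$ random signs, $E\|\bA\bomega\|_3\le Cn^{1/3}$. Symmetrization and contraction now give
\[
E\sup_{\cal K}(E'N-N)_+\le\frac2{\sqrt p}E\sup_{\be\in{\cal K}}\be^T\bA\bomega\le CM^{-1/3},
\]
where the positive part is obtained by adding $0$ to the index set. By Markov's inequality, $P(\|\hat\btheta\|\ge M\sqrt n)\le CM^{-1/3}$ for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Combine (\ref{upper}), (\ref{unsmooth}) and Lemma~\ref{dual}. Since $\kappa$ is arbitrary, we get $\min L\le pv+o_P(p)$.

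Consider the convex function $m(b)=\min_\cB L_\kappa(\cdot,b)$. Both $m(w_0)$ and $m(\hat w_0)$ are at most $p(v+C\kappa)+o_P(p)$, the latter because $m(\hat w_0)\le\min L$. Fix $\beta\in(0,1]$ and take $\kappa$ small compared with $\beta^2$. By (\ref{lower}) with $T=\mR^p$, the values $m(w_0\pm\beta)$ exceed both of them with probability tending to one. Convexity then forces $|\hat w_0-w_0|<\beta$. This proves the assertion about the intercept.

By the definition of the envelope, for every $\kappa$,
\[
L_\kappa(\hat\bw,w_0)\le\min L+\frac{n(\hat w_0-w_0)^2}{2\kappa}\le pv+o_P(p).
\]
Comparing with (\ref{lower}) at $\beta=0$ gives $d(\hat\bw,T)^2\le C\kappa p+o_P(p)$. Since $\kappa$ is arbitrary and $d(\hat\bw,T)\le C\sqrt p$, we conclude that $E\,d(\hat\bw,T)=o(\sqrt p)$.

Now let $\phi=\phi_p$ be any sequence of $1$-Lipschitz functions on $\mR^p$. The Gaussian Poincar\'e inequality gives $\Var\phi(\hat\bmu)\le C$, so we may take $T=\{\bw:|\phi(\bw)-E\phi(\hat\bmu)|\le p^{1/4}\}$. Then
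\[
|E\phi(\hat\bw)-E\phi(\hat\bmu)|\le p^{1/4}+E\,d(\hat\bw,T)=o(\sqrt p).
\]
Kantorovich--Rubinstein duality gives the coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Under this coupling, the new margin $\ba_\pm^T\hat\bw\pm\hat w_0$ differs from $\rho_\pm$ by a variable whose conditional second moment is $o_P(1)$. By Lemma~\ref{clt}, $\rho_\pm$ is asymptotically $N(R\mu\pm w_0,q_0^\pm)$, and $q_0^\pm\ge c$.
\end{proof}

\section*{Proof of Proposition~\ref{exist}}

Necessity follows from Theorem~\ref{t1}, since $q_0^\pm\ge c$. For sufficiency we may assume $V(0)>0$, as otherwise $\hat\bw=0$.

{\it A perturbed system.} Let $\kappa\in[1/p,1]$. In (\ref{eqs}), add $\kappa$ to the right side for $q^\pm$, and add $1/p$ to the right side for $q_0^\pm$. Any $x=(\xi^\pm,\xi_0^\pm,\tilde R)\in[0,\infty)^5$ determines $\hat\bmu$, and hence $q_0^\pm$, $q^\pm$ and $R$. The equation $\alpha_+E\theta_+=\alpha_-E\theta_-$ then determines $w_0$. Indeed, as $w_0$ grows, the left side decreases strictly to $0$ and the right side increases strictly from $0$. Recomputing the five parameters defines a continuous map ${\cal T}$ of $[0,\infty)^5$ into itself. By Schaefer's theorem, ${\cal T}$ has a fixed point provided that the solutions of $x=t{\cal T}(x)$, $0<t\le1$, form a bounded set.

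For such a solution, $\xi^\pm=t\alpha_\pm E|\eta_{q^\pm}'(r_\pm)|\le t\alpha_\pm/\kappa$. Expanding $E\hat\bmu^T\bQ^{-1}\hat\bmu$ gives
\[
\frac\lambda pE\|\hat\bmu\|^2=\sum_\pm\Big\{\xi_0^\pm(q^\pm-\kappa)-\xi^\pm\Big(q_0^\pm-\frac1p\Big)\Big\}+\tilde RR
\le t\sum_\pm\alpha_\pm\{E(\theta_\pm\hat u_\pm)+1\}.
\]
Convexity gives $\theta\hat u\le V(-1)-V(\hat u)-\theta$. So $E\|\hat\bmu\|^2/p$, $EV(\hat u_\pm)$ and $E\theta_\pm$ are bounded by constants free of $t$, $\kappa$ and $p$. The same is then true of $R$ and $q_0^\pm$, and it is clearly true of $q^\pm$. By Jensen's inequality, $E\hat u_\pm=R\mu\pm w_0+q^\pm E\theta_\pm\ge-C$, so $|w_0|\le C$. Finally, $(\hat u-r)^2\le2qV(0)+r^2$ gives $H_\pm\le C$. Since $q^\pm\ge\kappa$, the vector $x$ is bounded, and a fixed point exists.

{\it Lower bounds.} Take a class with $\pm w_0\le0$. Since $|R|\mu\le C\sqrt{q_0}$, the event $r\le0$ has probability at least $c$. On this event $\theta\ge\eta_q(0)\ge c$, because $V(0)>0$ and $q\le C$. Hence $\xi_0^++\xi_0^-\ge c$. Any upper bound on $\xi^\pm$ gives a lower bound on $\bQ$, and therefore on $q^\pm-\kappa$ and $q_0^\pm$. If $V'$ is Lipschitz, then $|\eta_q'|\le C$ and $\xi^\pm\le C$, so the choice $\kappa=1/p$ gives a regular solution.

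For general $V$, first fix $\kappa$. Then $\xi^\pm\le\alpha_\pm/\kappa$ and $(V_\kappa)_s=V_{\kappa+s}$. So $(q_0^\pm,q^\pm-\kappa,R,w_0)$ is a regular solution for the loss $V_\kappa$, and Theorem~\ref{t1} applies to the corresponding estimator $\hat\bw_\kappa$. By (\ref{unsmooth}), $\|\hat\bw_\kappa-\hat\bw\|^2\le\kappa\|\hat\btheta\|^2/\lambda$. If $\liminf E\|\hat\bw\|/\sqrt p>0$, Lemma~\ref{dual} therefore gives $\liminf_pq_0^\pm\ge c$, with $c$ independent of all small $\kappa$.

Now let $\kappa\to0$ slowly enough that $q_0^\pm\ge c/2$ for large $p$. The nonnegative variable $\hat u-r=q\theta$ has mean at most $Cq$ and second moment at most $C$. H\"older's inequality gives $|G_\pm|\le C(q^\pm)^{1/3}$, and so $\xi^\pm\le C(q^\pm)^{-2/3}$. With $q_*=\min_\pm q^\pm$, the trace equation yields $q_*\ge c/(1+q_*^{-2/3})$. Thus $q_*$ is bounded away from zero, and the solution is regular.\hfill$\square$

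\end{document}
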